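\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Res}{\mathcal R}
\newcommand{\Ncov}{\mathcal N}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Lref}{L_{\mathrm{ref}}}
\newcommand{\epath}{\varepsilon_{\mathrm{path}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Soft Control without Coverage:\\
An Adiabatic Theorem for Temperature Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for reinforcement learning with a general function class usually
assume coverage: one distribution must dominate the occupancies of the relevant
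policies. Temperature annealing was recently shown to remove Bellman
completeness from soft fitted \(Q\)-iteration. That result still requires
coverage, estimated occupancy ratios, and a convex class satisfying an
interpolation inequality. We show that, for an interactive learner in a
reversible Markov decision process, a spectral gap replaces all of these
requirements. Suppose that the soft-optimal chains have a gap along the
temperature path and that an arbitrary class approximately realizes their
\(Q\)-functions. Then annealing learns a near-optimal policy, even though
transitions are stochastic and coverability is exponential. The sample
complexity is polynomial for bounded action log-probabilities, and
quasi-polynomial when only the reference policy is bounded below. The
mechanism is that the log-occupancy of the learner dominates \emph{exact} soft
value iteration wherever the fitted function satisfies a Bellman inequality.
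Errors on rarely visited states therefore add across stages instead of
compounding. For linearly solvable control the bound is fully polynomial, and
it gives a classical simulation of gapped stoquastic adiabatic evolution in
which the guiding wavefunction is learned. Exponential lower bounds show that
none of the gap, reversibility, and adaptive data collection can be dropped.
\end{abstract}

\section{Introduction}

The theory of value-based reinforcement learning with general function classes
rests on two kinds of assumptions. Representation conditions, such as
realizability or Bellman completeness, describe the fitted class. Coverage
conditions require that some distribution dominate the occupancies of the
policies being compared. This distribution may be the offline data
\citep{munos2008,chen2019} or a restart distribution \citep{kakade2002}, or it
may only be assumed to exist, as in coverability \citep{xie2023}. Coverage is
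restrictive when the agent controls many degrees of freedom. With \(d\)
controlled coordinates, the associated coefficients are typically exponential
in \(d\).

\citet{vdl2025} used temperature annealing to weaken the first kind of
assumption. They track the Kullback--Leibler (KL)-regularized optimum from a
high temperature to a target temperature, and they replace Bellman completeness
by approximate realizability along this path. Their data distribution stays
fixed, and they identify coverage as a main remaining requirement. In Monte
Carlo sampling, however, annealing is used precisely because coverage fails. It
carries samples to a target that barely overlaps the starting distribution, at
a cost governed by a spectral gap. We ask whether it can do the same for
control.

The obstacle is that the chain being annealed must itself be learned. A
function fitted on current samples is unconstrained on rare states. Its errors
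there distort the next sample, which leaves a larger set unconstrained, and the
loss can grow geometrically with the number of stages. \citet{vdl2025} exclude
this by assuming that \(L^2\) error controls uniform error on the class.
Without such an assumption the obstacle is real. A combination lock can mix
rapidly under every policy and still require exponentially many samples.

We show that the obstacle disappears when the Markov decision process (MDP) is
\emph{reversible}, meaning that the reference policy is the time reversal of
the transition kernel. The Bellman equation at a point constrains the flow out
of that point. Under reversibility it also constrains the flow in. Any function
that satisfies the Bellman inequality at a point sends at least the correct
amount of probability there, however wrong the function is elsewhere. As a
result, the occupancy of the learner carries out unprojected soft value
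iteration, and the function class is needed only to certify each step.

\textbf{Contributions.} We prove the following results.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt,topsep=2pt]
\item \textbf{An adiabatic theorem for soft control.}
In a reversible MDP, slowly cooled policies track the soft-optimal stationary
distribution if each satisfies a one-sided Bellman inequality on most of the
current occupancy (Theorems~\ref{thm:vi} and~\ref{thm:pop}).
\item \textbf{Learning without coverage.}
Given a spectral gap and approximate realizability along the path, annealing
learns a near-optimal policy for any class of bounded metric entropy
(Theorem~\ref{thm:main}). It needs no coverage, completeness, interpolation,
convexity, ratio estimation, or exploration bonus. A variant estimates
discounted soft \(Q\)-functions (Theorem~\ref{thm:disc}).
\item \textbf{Linearly solvable control and stoquastic simulation.}
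When the agent chooses the next state directly, the bound is polynomial in all
parameters. The same algorithm samples the final ground state of a gapped
stoquastic path whose log-amplitudes lie in a known class
(Theorem~\ref{thm:lin}).
\item \textbf{Examples and lower bounds.}
We verify the gap for a nonparametric family of many-agent problems
(Theorem~\ref{thm:ex}). Removing the gap, reversibility, or adaptivity makes
the problem exponentially hard (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\textbf{Annealing and realizability.}
The closest work is \citet{vdl2025}, from which we take the idea of assuming
realizability along the temperature path. Their result is offline and applies
to nonreversible MDPs, so ours does not contain it.
Theorem~\ref{thm:lower} shows that a gap cannot replace coverage in that
generality. \citet{adamczyk2026} derive cooling schedules for maximum-entropy
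reinforcement learning from thermodynamic arguments. Learning the weights of a
Markov chain while annealing it goes back to \citet{jsv2004}, where the weights
form a table of polynomial size.

\textbf{Coverage and exploration.}
With a local simulator, realizability suffices under coverability
\citep{mhammedi2024}. We borrow from that work the use of repeated transitions
to estimate Bellman residuals. Guarantees without coverage usually impose
low-dimensional structure on the class or its Bellman errors
\citep{jiang2017,jin2021}. In particular, \citet{foster2025} learn
finite-horizon MDPs with a linear soft-optimal \(Q\)-function using resets. The
effective horizon of \citet{laidlaw2023} is a different condition, under which
a few greedy steps on top of a random policy suffice. For policy classes, even
a covering restart distribution is insufficient
\citep{krishnamurthy2025,li2026}. We know of no earlier guarantee for arbitrary
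classes in which a spectral gap replaces coverage.

\textbf{Approximate linear programming.}
Each of our fits is a soft approximate linear program with sampled constraints.
The guarantee of \citet{defarias2004} for constraint sampling uses a
distribution defined by the unknown optimal policy. Our results show how to
generate such samples in reversible problems. Fitting one policy per time step
on the states reached by its predecessors is the forward training scheme of
\citet{ross2010}, here without an expert.

\textbf{Stoquastic adiabatic computation.}
Linearly solvable control \citep{todorov2006} with symmetric dynamics is the
ground-state problem of a stoquastic Hamiltonian. Gapped stoquastic paths can
be simulated classically when they are frustration-free \citep{bravyi2010}, but
not in general in the oracle model \citep{hastings2021,gilyen2020}. Other
positive results take a guiding wavefunction or the ground-state amplitudes as
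given \citep{bravyi2015,bravyi2023}. \citet{carleo2024} and
\citet{zunkovic2024} give adiabatic principles for variational flows in smooth
parametrizations. Theorem~\ref{thm:lin} is a finite-sample guarantee for an
arbitrary class.

\section{Preliminaries}

\subsection{Soft Control in a Reversible MDP}

We describe a finite MDP through its afterstates, also called post-decision
states. In state \(s\in\mathcal S\), the agent selects an afterstate
\(x\in\mathcal A(s)\subseteq\X\). It receives a reward \(R\in[0,1]\) with mean
\(r(x)\), and the next state is drawn from \(P(\cdot\mid x)\). Every finite MDP
has this form, with \(x=(s,a)\). A known reference policy
\(\pref(\cdot\mid s)\) has support \(\mathcal A(s)\) and gives each available
action probability at least \(e^{-\Lref}\). We assume that the reference chain
\(P\pref\) on \(\X\) is irreducible, with stationary law \(\nu\).

The MDP is \emph{reversible} if
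\begin{equation}\label{eq:rev}
\nu(x)P(s\mid x)=(\nu P)(s)\,\pref(x\mid s)\qquad\text{for all }x,s.
\end{equation}
Thus nature perturbs the system, and the reference policy is the posterior
distribution of where the perturbation started. Each of the following models is
reversible with a uniform reference policy and an arbitrary reward.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=2pt]
\item \emph{Asynchronous control.} Here \(\X=\{0,1\}^d\). Nature selects a
uniformly random coordinate, and the agent sets its value.
\item \emph{Attrition and replacement.} Nature removes a uniformly random
element from a set of fixed size, and the agent fills the vacancy.
\item \emph{Accepting offers.} Nature proposes an edge at the current vertex of
an undirected graph, with probability proportional to an unknown edge weight.
The agent moves or stays.
\end{itemize}
In a reversible MDP, the agent can always select its previous afterstate again.
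It can therefore walk to any afterstate and remain there. A distribution that
covers the long-run occupancies of all policies thus has coefficient at least
\(|\X|\).

Write \(\beta=1/\tau\) for the inverse temperature and \(\bar\beta\) for its
target value. We measure values in units of \(\tau\), so that a function \(f\)
on \(\X\) represents \(Q/\tau\). Define
\[
V_f(s):=\log\sum_x\pref(x\mid s)e^{f(x)},\qquad
\pi_f(x\mid s):=\pref(x\mid s)e^{f(x)-V_f(s)},
\]
and the soft Bellman operator and residual
\[
\T_\beta f:=\beta r+PV_f,\qquad \Res_\beta f:=\T_\beta f-f.
\]
The average-reward Bellman equation \(\Res_\beta f=\rho\) has a solution
\((f^\star_\beta,\rho_\beta)\), which is unique up to adding a constant to
\(f^\star_\beta\) (Lemma~\ref{lem:exist}). The number \(\rho_\beta\) is the
optimal long-run regularized reward, and
\(\pi^\star_\beta:=\pi_{f^\star_\beta}\) attains it. Under \eqref{eq:rev}, the
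soft-optimal chain \(M_\beta:=P\pi^\star_\beta\) has stationary law
\[
\mu_\beta(x)\propto\nu(x)e^{f^\star_\beta(x)},\qquad \mu_0=\nu.
\]

For policies \(\pi_1,\dots,\pi_N\), draw \(X_0\sim\nu\), then
\(S_t\sim P(\cdot\mid X_{t-1})\) and \(X_t\sim\pi_t(\cdot\mid S_t)\). Let
\(q_t\) be the law of \(X_t\). The average regularized return is
\[
J_N(\pi_{1:N}):=\frac1N\sum_{t=1}^N
\E\bigl[\bar\beta r(X_{t-1})
-\KL\bigl(\pi_t(\cdot\mid S_t)\,\|\,\pref(\cdot\mid S_t)\bigr)\bigr].
\]

\subsection{The Occupancy as a Value Iterate}

Let \(q\) be a positive distribution on \(\X\), and set \(\ell:=\log(q/\nu)\).
By \eqref{eq:rev}, the next state has law \((qP)(s)=(\nu P)(s)e^{V_\ell(s)}\).
If the agent then follows \(\pi_f\), a second use of \eqref{eq:rev} shows that
the new law \(q'\) satisfies
\begin{equation}\label{eq:inflow}
\frac{q'(x)}{\nu(x)}
=\sum_sP(s\mid x)\exp\{V_\ell(s)+f(x)-V_f(s)\}.
\end{equation}
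This sum runs over the predecessors of \(x\), but its weights are those of the
Bellman backup at \(x\). Jensen's inequality gives
\(\log(q'/\nu)\ge\T_\beta\ell-\Res_\beta f\). Wherever
\(\Res_\beta f\le\rho_\beta\), the log-occupancy is therefore at least the
exact iterate \(\T_\beta\ell-\rho_\beta\). Neither \(\ell\) nor
\(\T_\beta\ell\) has to belong to the fitted class. This suggests choosing
\(f\) to minimize the largest residual on the current occupancy.

\section{Annealed Bellman Fitting}
\label{sec:alg}

The learner knows \(\pref\) and a class \(\F\), and it can run episodes from
\(\nu\). It does not know \(P\) or \(r\). Fix integers \(T\le N\), sample sizes
\(n,m\), and a mixing weight \(\zeta\in[0,1/2]\). The schedule is
\[
\beta_t:=\bar\beta\min\{t/T,1\},\qquad 0\le t\le N.
\]
For \(t=1,\dots,N\), the learner performs two steps.

\textbf{Sampling.}
Run \(\pi_1,\dots,\pi_{t-1}\) in \(n\) fresh episodes to obtain
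\(x_1,\dots,x_n\sim q_{t-1}\). At each \(x_i\), collect independent transitions
\((R_{ij},S_{ij})\), \(j\le m\), by selecting \(x_i\) again after each one. Set
\[
\widehat\Res_tf(x_i):=\frac1m\sum_{j=1}^m\{\beta_tR_{ij}+V_f(S_{ij})\}-f(x_i).
\]

\textbf{Fitting.}
Choose
\begin{equation}\label{eq:fit}
f_t\in\argmin_{f\in\F}\ \max_{i\le n}\widehat\Res_tf(x_i),
\qquad
\pi_t:=(1-\zeta)\pi_{f_t}+\zeta\pref.
\end{equation}

The output is \(\pi_{1:N}\). The objective in \eqref{eq:fit} is convex in
\(f\), so each fit is a convex program when \(\F\) is convex. The statistical
analysis does not use convexity.

\section{Population Convergence Analysis}

We use the following conditions.
\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*,leftmargin=2.5em]
\item\label{c:rev}\textbf{Reversibility.} Equation~\eqref{eq:rev} holds.
\item\label{c:gap}\textbf{Spectral gap along the path.}
There is \(\lambda\in(0,1]\) such that, for all \(\beta\in[0,\bar\beta]\) and
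all functions \(v\), with \(X\sim\mu_\beta\) and \(X'\sim M_\beta(X,\cdot)\),
\[
\tfrac12\E\bigl[\{v(X)-v(X')\}^2\bigr]\ge\lambda\Var_{\mu_\beta}(v).
\]
\item\label{c:bdd}\textbf{Boundedness.}
\(\F\) is a compact subset of \([0,B]^\X\), where \(B\ge\max\{1,\bar\beta\}\).
\end{enumerate}
Condition~\ref{c:gap} concerns only the soft-optimal chains. The chains induced
by other members of \(\F\), including the fitted ones, may mix arbitrarily
slowly. The target \(\mu_{\bar\beta}\) may have exponentially small overlap
with \(\nu\).

\subsection{Domination of Exact Value Iteration}

\begin{theorem}[The log-occupancy dominates soft value iteration]\label{thm:vi}
Assume Condition~\ref{c:rev}. For every positive distribution \(q\), every
function \(f\), and every \(\beta\ge0\), the law \(q':=qP\pi_f\) satisfies
\[
\log(q'/\nu)\ge\T_\beta\log(q/\nu)-\Res_\beta f
\qquad\text{at every point of }\X.
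\]
Moreover, \(J_N(\pi_{1:N})\le\rho_{\bar\beta}\) for every \(N\) and every
\(\pi_{1:N}\).
\end{theorem}

The second statement makes \(\rho_{\bar\beta}\) a valid benchmark at every
horizon. The first is local: the inflow at \(x\) is controlled by the residual
at \(x\) alone.

\subsection{Global Convergence via Temperature Annealing}

Samples control the residual only outside a set of small probability, and a
logarithm is too sensitive to that set. We therefore track a small power of the
occupancy, through the affinity \(\sum_xq(x)^\theta\mu_\beta(x)^{1-\theta}\).

\begin{theorem}[Adiabatic theorem for soft control]\label{thm:pop}
Assume Conditions~\ref{c:rev}--\ref{c:bdd} and \(T\ge\bar\beta/(2\lambda)\).
Let \(f_1,\dots,f_N\in\F\) and \(\pi_t=(1-\zeta)\pi_{f_t}+\zeta\pref\). Suppose
that each \(\pi_t\) gives every available action probability at least
\(e^{-L}\), where \(L\ge1\). Suppose also that, for some \(\kappa,p\ge0\),
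\begin{equation}\label{eq:most}
q_{t-1}\{\Res_{\beta_t}f_t-\rho_{\beta_t}>\kappa\}\le p,\qquad 1\le t\le N.
\end{equation}
Then, for every \(t\le N\),
\[
\TV(q_t,\mu_{\beta_t})^2
\le\frac{288L\bar\beta^2}{\lambda^3T}
+t\bigl\{\kappa+2\zeta+2Bp^{1/(9L)}\bigr\}.
\]
\end{theorem}

The first term is the cost of cooling at a finite speed. The second is the sum
of the fitting errors. Hypothesis~\eqref{eq:most} is stated under the learner's
own distribution, yet the conclusion contains no distribution-shift
coefficient. Successive fits need not be close to each other.

\section{Finite-Sample Guarantees}

Let \(\Ncov(\alpha)\) be the size of a smallest \(\alpha\)-net of \(\F\) in the
supremum norm. Let
\[
G:=\max_{f\in\F}\ \max_s\ \max_{x,x'\in\mathcal A(s)}|f(x)-f(x')|\le B
\]
be the largest difference between two available actions. In large systems,
\(G\) can remain constant while \(B\) grows with the dimension. Fix
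\(\epsilon,\eta\in(0,1)\).

\subsection{Average-Reward Control}

We measure approximation error by
\[
\epath:=\sup_{0\le\beta\le\bar\beta}\ \min_{f\in\F}\ \max_x
\{\Res_\beta f(x)-\rho_\beta\}.
\]
It is at most twice the largest supremum-norm distance, modulo constants, from
\(f^\star_\beta\) to \(\F\). It vanishes under path realizability. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\Delta:=\frac{\epsilon^2}{100B^3},\qquad
T:=\Bigl\lceil\frac{576(\Lref+B+1)B^2}{\lambda^3\Delta^2}\Bigr\rceil,\qquad
N:=\Bigl\lceil\frac{4BT}{\epsilon}\Bigr\rceil,\\
\alpha:=\zeta:=\frac{\Delta^2}{64N},\qquad
L:=\Lref+\min\{G+1,\log(1/\alpha)\},\qquad p:=(\alpha/B)^{9L},\\
n:=\Bigl\lceil\frac1p\log\frac{2N\Ncov(\alpha)}\eta\Bigr\rceil,\qquad
m:=\Bigl\lceil\frac{2B^2}{\alpha^2}\log\frac{4nN\Ncov(\alpha)}\eta\Bigr\rceil.
\end{gathered}
\end{equation}
The quantities \(T\), \(N\), and \(1/\alpha\) are bounded by fixed powers of
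\(\Gamma:=2(B+\Lref)/(\lambda\epsilon)\).

\begin{theorem}[Learning without coverage]\label{thm:main}
Assume Conditions~\ref{c:rev}--\ref{c:bdd} and \(\epath\le\alpha\). With
probability at least \(1-\eta\), annealed Bellman fitting with parameters
\eqref{eq:params} satisfies
\[
J_N(\pi_{1:N})\ge\rho_{\bar\beta}-\epsilon,\qquad
\TV(q_N,\mu_{\bar\beta})\le\epsilon,\qquad
\E_{S\sim\mu_{\bar\beta}P}
\KL\bigl(\pi^\star_{\bar\beta}(\cdot\mid S)\,\|\,\pi_N(\cdot\mid S)\bigr)
\le\epsilon.
\]
The number of transitions used is at most
\begin{equation}\label{eq:complexity}
\Gamma^{\,O(1+\Lref+\min\{G,\,\log\Gamma\})}\,
\log^2\{2\Ncov(\alpha)/\eta\}.
\end{equation}
\end{theorem}

For bounded \(G\) and \(\Lref\), the bound is polynomial. For arbitrary \(G\),
it is quasi-polynomial in \(\Gamma\) and \(e^{\Lref}\). In both cases the
tolerated approximation error is inverse polynomial, and the bound does not
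involve \(|\X|\). An additive optimization error in \eqref{eq:fit} has the same
effect as an increase in \(\epath\).

Restarts are only a convenience. By Condition~\ref{c:gap} at \(\beta=0\),
following \(\pref\) for
\(\lceil\lambda^{-1}\log\{1/(\delta\min_x\nu(x))\}\rceil\) steps brings the
chain within total variation \(\delta\) of \(\nu\). The whole procedure can
therefore be run on one trajectory.

\subsection{Discounted \(Q\)-Functions}
\label{sec:disc}

The method also applies to the discounted operator studied by
\citet{vdl2025}. In this subsection, fix \(\gamma\in[1/2,1)\) and let
\(\T_\beta f:=\beta r+\gamma PV_f\), with fixed point
\(f^\star_\beta=Q^\star_\tau/\tau\). Define the residuals, \(M_\beta\), and
\(\mu_\beta\) accordingly, and take \(B\ge\bar\beta/(1-\gamma)\).

A function can now satisfy the Bellman inequality simply by being too large, so
we make the fit pessimistic. Call \(f\in\F\) \emph{feasible} if
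\(\max_i\widehat\Res_tf(x_i)\le5\alpha\). Initialize \(f_t\) at any feasible
function. While some feasible \(f\) satisfies \(f(x_i)<f_t(x_i)-\alpha\) for
more than \(pn/4\) indices \(i\), replace \(f_t\) by \(\min\{f_t,f\}\).

\begin{theorem}[Discounted soft \(Q\)-functions without coverage]\label{thm:disc}
Assume Conditions~\ref{c:rev}--\ref{c:bdd} for the discounted problem, and
suppose \(\min_{f\in\F}\|f-f^\star_\beta\|_\infty\le\alpha\) for all
\(\beta\in[0,\bar\beta]\). Use the parameters \eqref{eq:params}, but with \(n\)
multiplied by \(4k\), where \(k:=1+\lceil4B/(\alpha p)\rceil\). Then, with
probability at least \(1-\eta\),
\[
\TV(q_N,\mu_{\bar\beta})\le\epsilon,\qquad
\|f_N-f^\star_{\bar\beta}\|_{2,\mu_{\bar\beta}}\le\epsilon/\sqrt{1-\gamma}.
\]
The number of transitions is again bounded by \eqref{eq:complexity}.
\end{theorem}

The error is measured under the stationary law of the soft-optimal policy. The
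theorem makes no claim about the transient from an arbitrary initial state.

\subsection{Linearly Solvable Control and Stoquastic Paths}

When there is no chance move between decisions, the exponent becomes an
absolute constant. Let \((W_u)_{0\le u\le1}\) be a continuous, piecewise
\(C^1\) path of symmetric nonnegative matrices on \(\X\) with positive
diagonals. Let \(\Lambda_u\) be the top eigenvalue and \(\psi_u\ge0\) a
corresponding unit eigenvector. There are two main instances.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt,topsep=2pt]
\item An agent chooses its next state at a KL cost relative to a lazy symmetric
walk \(P_0\) and earns a symmetric reward \(r(x,y)\). Then
\(W_u(x,y)=P_0(x,y)e^{u\bar\beta r(x,y)}\), the soft value function is
\(\log\psi_u\), and the soft-optimal stationary law is \(\psi_u^2\).
\item \(H_u\) is a stoquastic Hamiltonian, that is, a real symmetric matrix
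with nonpositive off-diagonal entries. Then \(W_u=I-H_u/E\) for
\(E=2\max_u\|H_u\|\), and \(\psi_u\) is the ground state.
\end{itemize}
Suppose that the learner can sample from \(q_0:=\psi_0^2\) and can query any
row of \(W_u\), which has at most \(D\) nonzero entries. Define
\(\Res_uf:=\log(W_ue^f)-f\). At step \(t\), with \(u=t/T\), draw
\(x_1,\dots,x_n\sim q_{t-1}\) by fresh rollouts and set
\[
f_t\in\argmin_{f\in\F}\ \max_{i\le n}\ \max_{y:W_u(x_i,y)>0}\Res_uf(y),\qquad
\pi_t(y\mid x):=\frac{W_u(x,y)e^{f_t(y)}}{(W_ue^{f_t})(x)},\qquad
q_t:=q_{t-1}\pi_t.
\]

\begin{theorem}[Fully polynomial adiabatic theorem]\label{thm:lin}
Let \(\F\) be compact. Suppose that, for every \(u\), all eigenvalues of
\(W_u\) except the top one have modulus at most \((1-\lambda)\Lambda_u\), and
that \(\|\partial_uW_u\|\le K\Lambda_u\) for some \(K\ge1\). Set
\[
T:=\lceil6K^2/(\lambda^3\epsilon^2)\rceil,\qquad
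\alpha:=\epsilon^2/(24T),\qquad
n:=\lceil\alpha^{-2}\log\{T\Ncov(\alpha)/\eta\}\rceil.
\]
If \(\min_{f\in\F}\max_x\Res_uf(x)\le\log\Lambda_u+\alpha\) for every \(u\),
then \(\TV(q_T,\psi_1^2)\le\epsilon\) with probability at least \(1-\eta\). The
procedure makes at most \(Tn(T+D)\) row queries.
\end{theorem}

The approximation hypothesis holds if every \(\log\psi_u\) is uniformly within
\(\alpha/2\) of \(\F\), modulo constants. Simulating such a path thus reduces
to polynomially many empirical fits. For linear classes with bounded,
efficiently computable features and coefficients in a ball, the fits are convex
and the simulation runs in polynomial time. Some representation assumption is
unavoidable. \citet{gilyen2020} construct sparse gapped stoquastic paths on
\(d\) qubits whose classical simulation requires \(\exp(d^{1/5-o(1)})\)
queries.

\section{Examples and Lower Bounds}

We first verify Condition~\ref{c:gap} for asynchronous control on
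\(\{0,1\}^d\). Let \(\partial_ih\) be the difference in \(h\) between
\(x_i=1\) and \(x_i=0\), and define
\[
[h]_1:=\max_i\|\partial_ih\|_\infty,\qquad
[h]_2:=\max_i\sum_{j\ne i}\|\partial_i\partial_jh\|_\infty.
\]

\begin{theorem}[Weakly interacting agents]\label{thm:ex}
In asynchronous control, \([f^\star_\beta]_1\le d\beta[r]_1\) for every
\(\beta\ge0\). If \(d\bar\beta[r]_2\le3\), then Condition~\ref{c:gap} holds
with \(\lambda=1/(2d)\).
\end{theorem}

The reward may contain dense interactions of every order. If
\([r]_1=O(1/d)\) and the temperature is fixed, the soft-optimal functions have
range \(O(d)\) and action differences \(O(1)\). Take any class with these
bounds that contains them. Theorem~\ref{thm:main} then gives sample complexity
polynomial in \(d\), \(1/\epsilon\), and \(\log\Ncov(\alpha)\), whereas
coverability is of order \(2^d\).

For the lower bounds, a query returns one transition from any chosen
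afterstate. An algorithm \emph{succeeds} on a family if, on every instance and
with probability at least \(2/3\), it returns some \(N\) and \(\pi_{1:N}\) with
\(J_N(\pi_{1:N})\ge\rho_{\bar\beta}-10^{-4}\).

\begin{theorem}[The gap, reversibility, and adaptivity are needed]\label{thm:lower}
For every even \(d\), there are three families of MDPs with the following
properties. Each has at most two actions per state, a uniform reference policy,
and \(\bar\beta=4\). Each has a class satisfying Condition~\ref{c:bdd} with
\(B=8d^2\), \(\epath=0\), and \(\log\Ncov(\alpha)=O\{d^2\log(d/\alpha)\}\).
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item The first satisfies Condition~\ref{c:rev}, and success requires
\(2^{\Omega(d)}\) queries.
\item The second satisfies Condition~\ref{c:gap} with \(\lambda=1/(4d)\), and
success requires \(2^{\Omega(d)}\) queries.
\item The third satisfies both conditions, with \(\lambda=1/(2d)\) and
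\(G\le8\). Success requires \(2^{\Omega(d)}\) queries if the queries do not
depend on observed rewards.
\end{enumerate}
\end{theorem}

Part~(c) covers offline data from any behavior policy chosen independently of
the instance. Annealed Bellman fitting solves the same family with polynomially
many transitions.

\section{Discussion}

In reversible MDPs, cooling moves the data along with the value function. The
cost is governed by the mixing of the soft-optimal chains, as it is in
simulated annealing, and no overlap between the first and last distributions is
required. The fitted functions only certify a Bellman inequality, while the
exact iterate is stored in the occupancy.

The results have limits. Reversibility is a strong structural assumption, and
the polynomials are large and unoptimized. We do not know whether the exponent
in \eqref{eq:complexity} can be made an absolute constant. We have also not
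shown that realizability at intermediate temperatures is necessary in the
stochastic model. Finally, \(\epath\) is one-sided but uniform over
afterstates. Replacing it by an average under \(\mu_\beta\) remains open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\bigskip\noindent
Appendix~\ref{app:pop} proves the population results; its central step is
Lemma~\ref{lem:step}. Appendix~\ref{app:fs} adds sampling error.
Appendix~\ref{app:lin} treats the linearly solvable case, and
Appendix~\ref{app:ex} contains the example and the lower bounds.

\section{Population Convergence: Identities and Proofs}
\label{app:pop}

\subsection{The Soft-Optimal Path}

\begin{lemma}[Existence and smoothness]\label{lem:exist}
For each \(\beta\ge0\), the equation \(\Res_\beta f=\rho\) has a solution,
unique up to adding a constant to \(f\). We have \(0\le\rho_\beta\le\beta\).
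After normalizing \(f^\star_\beta\) at one point, the solution is smooth in
\(\beta\).
\end{lemma}

\begin{proof}
We use the following theorem of \citet{gaubert2004}. Let \(\T\) be a monotone
map of \(\mathbb R^\X\) that commutes with adding constants. Draw an edge
\(x\to x'\) if \(\T(c\mathbf 1_{x'})(x)\to\infty\) as \(c\to\infty\). If this
graph is strongly connected, then \(\T f=f+\rho\) has a solution. For
\(\T_\beta\), the graph is that of the irreducible chain \(P\pref\).

The derivative of \(\T_\beta\) at \(f\) is the irreducible stochastic matrix
\(P\pi_f\). The difference \((h,c)\) of two solutions thus satisfies
\(\bar Mh=h+c\), where \(\bar M\) is an average of such matrices. Hence \(c=0\)
and \(h\) is constant. The same argument shows that the linearized equation is
invertible after normalization, so the implicit function theorem gives
smoothness. Evaluating the equation at a minimizer and a maximizer of \(f\)
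gives the bounds on \(\rho_\beta\).
\end{proof}

From now on, assume Conditions~\ref{c:rev} and~\ref{c:gap}. When
\(\beta\in[0,\bar\beta]\) is fixed, we drop it from the notation and let \(\E\)
refer to \(X\sim\mu\) and \(S\sim P(\cdot\mid X)\). Define
\begin{equation}\label{eq:b}
b_f:=P(V_f-V_{f^\star})-(f-f^\star).
\end{equation}
The Bellman equation gives \(b_f=\Res f-\rho\). Under Condition~\ref{c:bdd},
it follows that \(b_f\le2B\) for all \(f\in\F\).

\begin{lemma}[Time reversal]\label{lem:reverse}
Given \(S\), the law of \(X\) is \(\pi^\star(\cdot\mid S)\). For every \(v\),
\[
\E\Var\{v(X)\mid S\}\ge\lambda\Var_\mu(v),\qquad
\|M(v-\E v)\|_{2,\mu}\le(1-\lambda)\|v-\E v\|_{2,\mu}.
\]
For every \(f\),
\begin{equation}\label{eq:score}
\E\Bigl[\log\frac{\pi_f(X\mid S)}{\pi^\star(X\mid S)}\Bigm|X\Bigr]=-b_f(X).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rev}, \(\mu(x)P(s\mid x)\) is proportional to
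\((\nu P)(s)\pref(x\mid s)e^{f^\star(x)}\), which proves the first claim. Thus
\(Mv=\E[\E\{v(X)\mid S\}\mid X]\). This operator is self-adjoint and positive
semidefinite on \(L^2(\mu)\), with Dirichlet form \(\E\Var\{v(X)\mid S\}\).
Condition~\ref{c:gap} gives both inequalities. Finally, the log-ratio in
\eqref{eq:score} equals \((f-f^\star)(X)-(V_f-V_{f^\star})(S)\).
\end{proof}

\begin{lemma}[Speed of the path]\label{lem:speed}
For \(\beta,\beta'\in[0,\bar\beta]\),
\[
\|\mu_{\beta'}^{1/4}-\mu_\beta^{1/4}\|_{\ell^4}\le|\beta'-\beta|/(2\lambda).
\]
\end{lemma}

\begin{proof}
Differentiating the Bellman equation shows that
\((I-M)\partial_\beta f^\star_\beta-r\) is constant. With
\(\tilde r:=r-\E r\), it follows that
\[
\partial_\beta\log\mu_\beta
=\partial_\beta f^\star_\beta-\E\,\partial_\beta f^\star_\beta
=\sum_{j\ge0}M^j\tilde r.
\]
We have \(\|M^j\tilde r\|_\infty\le1\) and
\(\|M^j\tilde r\|_{2,\mu}\le(1-\lambda)^j\). Hence
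\(\|M^j\tilde r\|_{4,\mu}\le(1-\lambda)^{j/2}\), and these bounds sum to at
most \(2/\lambda\). Now integrate
\(\|\partial_\beta\mu_\beta^{1/4}\|_{\ell^4}
=\frac14\|\partial_\beta\log\mu_\beta\|_{4,\mu_\beta}\) over \(\beta\).
\end{proof}

\subsection{One Step and One Change of Temperature}

Fix \(L\ge1\), set \(\theta:=1/(9L)\), and define
\[
A(q,\mu):=\sum_xq(x)^\theta\mu(x)^{1-\theta}.
\]
For a positive distribution \(q\), write \(g:=q/\mu\) and
\(v:=g^{\theta/2}\), so that \(A(q,\mu)=\E g^\theta\). The inequality
\(g^\theta\le2\theta\sqrt g+1-2\theta\) gives
\begin{equation}\label{eq:hell}
\TV(q,\mu)^2\le\|\sqrt q-\sqrt\mu\|_{\ell^2}^2
=2(1-\E\sqrt g)\le\{1-A(q,\mu)\}/\theta.
\end{equation}

\begin{lemma}[One step at a fixed temperature]\label{lem:step}
Let \(\pi\) be a policy, and set
\(Y:=\log\{\pi(X\mid S)/\pi^\star(X\mid S)\}\). Suppose that \(Y\ge-L\) and
\(\E[Y\mid X]\ge-\delta(X)\) for some function \(\delta\). Then
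\[
A(qP\pi,\mu)\ge A(q,\mu)+\frac\lambda5\Var_\mu(v)-\theta\,\E[g^\theta\delta].
\]
\end{lemma}

\begin{proof}
Let \(\bar g(S):=\E[g(X)\mid S]\), so that \(qP=\bar g\cdot\mu P\). By
Lemma~\ref{lem:reverse}, the density of \(qP\pi\) with respect to \(\mu\) is
\(\E[\bar g(S)e^Y\mid X]\). Set
\[
y:=\theta Y\ge-1/9,\qquad a:=1-\{g(X)/\bar g(S)\}^\theta<1.
\]
Jensen's inequality gives \(A(qP\pi,\mu)\ge\E[\bar g^\theta e^y]\). By
hypothesis, \(\E[g^\theta y]\ge-\theta\E[g^\theta\delta]\). Since
\(g^\theta=\bar g^\theta(1-a)\),
\begin{equation}\label{eq:gain}
A(qP\pi,\mu)-A(q,\mu)+\theta\E[g^\theta\delta]
\ge\E\bigl[\bar g^\theta\{e^y-(1-a)(1+y)\}\bigr].
\end{equation}

We bound the expression in braces in two ways. The tangent to the exponential
at \(\log(1-a)\) gives
\[
e^y\ge(1-a)\{1+y-\log(1-a)\}\ge(1-a)(1+y+a),
\]
so the expression is at least \(a-a^2\). If \(a\ge0\), then \(e^y\ge1+y\) shows
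that it is also at least \(a(1+y)\ge a-a/9\). It is therefore at least
\(a-\phi(a)\), where \(\phi(a):=a^2\) for \(a\le1/9\) and \(\phi(a):=a/9\) for
\(a\ge1/9\).

Next, define \(\chi(a):=a+\theta\{(1-a)^{1/\theta}-1\}\). Because
\(\E[(1-a)^{1/\theta}\mid S]=1\), we have
\(\E[a\mid S]=\E[\chi(a)\mid S]\). Moreover, \(\chi(0)=0\) and
\(\chi'(a)=1-(1-a)^{1/\theta-1}\), with \(1/\theta-1\ge8\). For \(a\le0\),
Bernoulli's inequality gives \(-\chi'(a)\ge8|a|\), so \(\chi(a)\ge4a^2\). For
\(0\le a<1\), the bound \((1-a)^8\le1/(1+8a)\) gives
\(\chi'(a)\ge8a/(1+8a)\). This is at least \(8a/9\) throughout, at least \(4a\)
for \(a\le1/9\), and at least \(2/9\) for \(a\ge1/9\). Integration yields
\[
\chi(a)\ge2\phi(a)\quad\text{and}\quad\chi(a)\ge4a^2/9
\qquad\text{for all }a<1.
\]
The right side of \eqref{eq:gain} is thus at least
\[
\E[\bar g^\theta\{\chi(a)-\phi(a)\}]
\ge\tfrac12\E[\bar g^\theta\chi(a)]\ge\tfrac29\E[\bar g^\theta a^2].
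\]
Finally, \(|1-z^2|\ge|1-z|\) for \(z\ge0\), so
\(\bar g^\theta a^2\ge\{v(X)-\bar g(S)^{\theta/2}\}^2\). The expectation of
this square is at least \(\E\Var\{v(X)\mid S\}\ge\lambda\Var_\mu(v)\).
\end{proof}

\begin{lemma}[Change of temperature]\label{lem:change}
If \(\mu'\) is a distribution with
\(\|(\mu')^{1/4}-\mu^{1/4}\|_{\ell^4}\le\sigma\le1\), then
\[
A(q,\mu')\le A(q,\mu)+8\sigma\Var_\mu(v)^{1/2}+48\sigma^2.
\]
\end{lemma}

\begin{proof}
Write \(\mu'=\mu(1+u)^4\) with \(u\ge-1\). Then \(\|u\|_{4,\mu}\le\sigma\), and
\(\E u\le0\) by Jensen's inequality. With \(k:=4(1-\theta)\in[3,4]\), we have
\(A(q,\mu')=\E[v^2(1+u)^k]\). Taylor's theorem gives
\[
(1+u)^k\le1+ku+6u^2\max\{1,1+u\}^{k-2}\le1+ku+24(u^2+|u|^k).
\]
Since \(\E g=1\), we have \(\|v\|_{4,\mu}\le1\). H\"older's inequality then
gives \(\E[v^2u^2]\le\sigma^2\) and
\(\E[g^\theta|u|^k]\le(\E u^4)^{1-\theta}\le\sigma^2\). For the linear term,
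let \(c:=\E v\le1\). Then
\[
\E[v^2u]=c^2\E u+\E[(v-c)(v+c)u]
\le\|v-c\|_{2,\mu}\|v+c\|_{4,\mu}\|u\|_{4,\mu}
\le2\sigma\Var_\mu(v)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Population Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Jensen's inequality in \eqref{eq:inflow} gives
\[
\log(q'/\nu)\ge PV_\ell+f-PV_f=\T_\beta\ell-\Res_\beta f.
\]
Apply this \(N\) times with \(f=f^\star_{\bar\beta}\), starting from
\(q_0=\nu\). Monotonicity gives
\(\log(q_N/\nu)\ge\T_{\bar\beta}^N0-N\rho_{\bar\beta}\). The left side has
nonpositive mean under \(\nu\). By dynamic programming,
\(\E_\nu[\T_{\bar\beta}^N0]\) is the maximum of \(NJ_N\) over all policies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Fix \(t\), and take \(\beta=\beta_t\) and \(q=q_{t-1}\). This distribution is
positive because every available action has positive probability. For
\(\pi=\pi_t\), the bounds \(\pi_t\ge e^{-L}\) and \(\pi^\star\le1\) give
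\(Y\ge-L\). Let \(E_t:=\{b_{f_t}>\kappa\}\). By \eqref{eq:score} and
\(\log(1-\zeta)\ge-2\zeta\),
\begin{equation}\label{eq:delta}
\E[Y\mid X]\ge-\delta_t(X),\qquad
\delta_t:=\kappa+2\zeta+2B\mathbf 1_{E_t}.
\end{equation}
Jensen's inequality gives \(\E g^\theta\le1\) and
\(\E[(g\mathbf 1_{E_t})^\theta]\le q_{t-1}(E_t)^\theta\le p^\theta\). Hence
\(\E[g^\theta\delta_t]\le\omega:=\kappa+2\zeta+2Bp^\theta\).

Let \(\sigma_t:=(\beta_t-\beta_{t-1})/(2\lambda)\le1\) and
\(w:=\Var_\mu(v)^{1/2}\). Lemmas~\ref{lem:speed}--\ref{lem:change} give
\[
A(q_t,\mu_{\beta_t})-A(q_{t-1},\mu_{\beta_{t-1}})
\ge\frac\lambda5w^2-8\sigma_tw-48\sigma_t^2-\theta\omega
\ge-\frac{128\sigma_t^2}\lambda-\theta\omega.
\]
We have \(A(q_0,\mu_0)=1\) and
\(\sum_t\sigma_t^2=\bar\beta^2/(4\lambda^2T)\). Summing yields
\[
1-A(q_t,\mu_{\beta_t})\le\frac{32\bar\beta^2}{\lambda^3T}+t\theta\omega,
\]
and \eqref{eq:hell} completes the proof.
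\end{proof}

\section{Finite-Sample Proofs}
\label{app:fs}

Fix a smallest \(\alpha\)-net of \(\F\). At step \(t\), condition on all earlier
data, so that \(q_{t-1}\) is fixed, and write \(\Res:=\Res_{\beta_t}\). The
maps \(f\mapsto\Res f\) and \(f\mapsto\widehat\Res_tf-\Res f\) are
\(2\)-Lipschitz in the supremum norm. The Bellman targets lie in \([0,2B]\).
Apply Hoeffding's inequality at accuracy \(\alpha\) to each net function and
each \(x_i\). With probability at least \(1-\eta/(2N)\), this gives
\begin{equation}\label{eq:hoeff}
|\widehat\Res_tf(x_i)-\Res f(x_i)|\le3\alpha
\qquad\text{for all }f\in\F,\ i\le n.
\end{equation}
Also, \(\pi_t\ge\max\{(1-\zeta)e^{-G},\zeta\}\pref\). Every available action
therefore has probability at least \(e^{-L}\), and \(1\le L\le\Lref+B+1\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Some member of \(\F\) has residual at most \(\rho_{\beta_t}+\alpha\)
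everywhere. By \eqref{eq:hoeff} and the optimality of \(f_t\), we get
\(\Res f_t(x_i)\le\rho_{\beta_t}+7\alpha\) for all \(i\). For the net function
\(f'\) nearest to \(f_t\), the set \(\{\Res f'>\rho_{\beta_t}+9\alpha\}\)
therefore contains no sample. A fixed set of mass greater than \(p\) contains
no sample with probability at most \(e^{-np}\). Take a union bound over the net
and over \(t\). With probability at least \(1-\eta\), hypothesis
\eqref{eq:most} holds with \(\kappa=11\alpha\).

On this event, \(\kappa+2\zeta+2Bp^{1/(9L)}=15\alpha\). By \eqref{eq:params},
each term in Theorem~\ref{thm:pop} is at most \(\Delta^2/2\). Hence
\begin{equation}\label{eq:track}
\TV(q_t,\mu_{\beta_t})\le\Delta,\qquad t\le N.
\end{equation}

Now let \(t>T\) and \(\mu=\mu_{\bar\beta}\). Then \(\mu(E_t)\le p+\Delta\), and
\eqref{eq:delta} gives
\begin{equation}\label{eq:kl}
\E\KL(\pi^\star\|\pi_t)=-\E Y\le15\alpha+2B\Delta\le3B\Delta,
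\end{equation}
where the policies are evaluated at \(S\). Taking \(t=N\) in \eqref{eq:track}
and \eqref{eq:kl} proves the second and third claims.

Let \(j_t\) be the \(t\)th summand of \(J_N\). The Bellman equation gives
\(\rho_{\bar\beta}=\E[\bar\beta r(X)-\KL(\pi^\star\|\pref)]\). Since
\(|\log(\pi_t/\pref)|\le B\), replacing \(q_{t-1}\) by \(\mu\) changes \(j_t\)
by at most \(2B\Delta\). At every state,
\[
\KL(\pi_t\|\pref)-\KL(\pi^\star\|\pref)
=\sum_x(\pi_t-\pi^\star)\log\frac{\pi_t}{\pref}-\KL(\pi^\star\|\pi_t)
\le2B\TV(\pi_t,\pi^\star).
\]
Pinsker's inequality and \eqref{eq:kl} now give, for \(t>T\),
\[
j_t\ge\rho_{\bar\beta}-2B\Delta-2B\sqrt{3B\Delta/2}
\ge\rho_{\bar\beta}-5B^{3/2}\sqrt\Delta=\rho_{\bar\beta}-\epsilon/2.
\]
For \(t\le T\), we have \(j_t\ge-B\ge\rho_{\bar\beta}-2B\). Since
\(2BT/N\le\epsilon/2\), averaging proves the first claim. The algorithm uses at
most \(Nn(N+m)\) transitions, and \(1/p=\Gamma^{O(L)}\). This gives
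\eqref{eq:complexity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Keep the definition \eqref{eq:b}. Both \(f\) and \(f^\star\) take values in
\([0,B]\), so \(b_f\le2B\). The discounted Bellman equation gives
\begin{equation}\label{eq:bdisc}
\gamma b_f=\Res f+(1-\gamma)(f-f^\star).
\end{equation}
Lemmas~\ref{lem:reverse}, \ref{lem:step}, and~\ref{lem:change} do not use the
Bellman equation. Lemma~\ref{lem:speed} holds with \(M^j\) replaced by
\(\gamma^jM^j\) in its proof. Theorem~\ref{thm:pop} therefore remains valid for
any functions \(f_t\) with values in \([0,B]\), provided \eqref{eq:most} is
read as \(q_{t-1}\{b_{f_t}>\kappa\}\le p\). Pointwise minima preserve both this
range and the bound \(G\).

Work on the event \eqref{eq:hoeff}. The best approximation of \(f^\star\) in
\(\F\) has residual at most \(2\alpha\), so it is feasible. Each replacement
lowers the sample mean of \(f_t\) by more than \(\alpha p/4\). Thus \(f_t\) is
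a minimum of at most \(k\) feasible functions. Each of them has residual at
most \(8\alpha\) at every sample. By monotonicity of \(\T_\beta\), so does
their minimum. The stopping rule gives \(f_t\le f^\star+2\alpha\) at all but
\(pn/4\) samples.

Let \(f'\) be a minimum of \(k\) net functions with
\(\|f'-f_t\|_\infty\le\alpha\). The set
\(\{\Res f'>10\alpha\}\cup\{f'>f^\star+3\alpha\}\) contains at most \(pn/4\)
samples. By the Chernoff bound, a fixed set of mass greater than \(p\) does so
with probability at most \(e^{-pn/4}\). There are at most \(\Ncov(\alpha)^k\)
choices of \(f'\). Hence, with probability at least \(1-\eta\), for every \(t\),
\[
\Res f_t\le12\alpha\quad\text{and}\quad f_t-f^\star\le4\alpha
\qquad\text{outside a set of }q_{t-1}\text{-mass at most }p.
\]
By \eqref{eq:bdisc}, we may take \(\kappa=28\alpha\). Then
\(N(\kappa+2\zeta+2Bp^{1/(9L)})=\Delta^2/2\), so \eqref{eq:track} holds.

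Let \(h:=f_N-f^\star\) and \(\mu=\mu_{\bar\beta}\). The exceptional set has
\(\mu\)-mass at most \(p+\Delta\). Since \(|h|\le B\) and \(\Res f_N\le B\),
both \(\E h_+\) and \(\E\Res f_N\) are at most \(2B\Delta\). By
\eqref{eq:score}, \(\E b_{f_N}=\E\KL(\pi^\star\|\pi_{f_N})\ge0\), so
\eqref{eq:bdisc} gives \(\E h\ge-2B\Delta/(1-\gamma)\). Therefore
\[
\E h^2\le B\,\E|h|=B(2\E h_+-\E h)\le\frac{6B^2\Delta}{1-\gamma}
\le\frac{\epsilon^2}{1-\gamma}.
\]
The sample bound follows because \(k=\Gamma^{O(L)}\).
\end{proof}

\section{Linearly Solvable Control}
\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We index \(W\), \(\Lambda\), \(\psi\), and \(\Res\) by the step \(t\), and set
\(\bar W_t:=W_t/\Lambda_t\). Vector norms are Euclidean. Let
\(\kappa:=5\alpha\), and let \(U_t\) be the set of points \(x\) such that
\(\Res_tf_t(y)\le\log\Lambda_t+\kappa\) whenever \(W_t(x,y)>0\). This includes
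the case \(y=x\).

\emph{Generalization.}
On all neighbors of the samples, \(f_t\) has residual at most
\(\log\Lambda_t+\alpha\), and the nearest net function has residual at most
\(\log\Lambda_t+3\alpha\). The union bound from the proof of
Theorem~\ref{thm:main}, with \(p=\alpha^2\), shows that
\(q_{t-1}(U_t^c)\le\alpha^2\) for all \(t\) with probability at least
\(1-\eta\).

\emph{Domination.}
Write \(\varphi:=e^{f_t}\), and let \(y\) have a neighbor in \(U_t\). Then
\(W_t\varphi\le e^\kappa\Lambda_t\varphi\) at \(y\) and on \(U_t\). As in the
Schur test, symmetry and the Cauchy--Schwarz inequality give
\begin{align*}
\Bigl\{\sum_{x\in U_t}W_t(y,x)\sqrt{q_{t-1}(x)}\Bigr\}^2
&\le(W_t\varphi)(y)\sum_{x\in U_t}\frac{W_t(x,y)q_{t-1}(x)}{\varphi(x)}\\
&\le e^{2\kappa}\Lambda_t^2\sum_xq_{t-1}(x)
\frac{W_t(x,y)\varphi(y)}{(W_t\varphi)(x)}
=e^{2\kappa}\Lambda_t^2q_t(y).
\end{align*}
For every other \(y\), the left side vanishes. Thus
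\(\sqrt{q_t}\ge e^{-\kappa}\bar W_t(\mathbf 1_{U_t}\sqrt{q_{t-1}})\) pointwise.

Define the exact iterates \(z_0:=\psi_0\) and \(z_t:=\bar W_tz_{t-1}\). Then
\[
z_t-\sqrt{q_t}\le\bar W_t\bigl\{(z_{t-1}-\sqrt{q_{t-1}})_+
+(\kappa+\mathbf 1_{U_t^c})\sqrt{q_{t-1}}\bigr\}.
\]
The right side is nonnegative and \(\|\bar W_t\|=1\). Induction gives
\(\|(z_T-\sqrt{q_T})_+\|\le6\alpha T\).

\emph{Tracking.}
First-order perturbation of the simple top eigenvalue gives
\(\|\partial_u\psi_u\|\le K/\lambda\). Hence
\(\|\psi_t-\psi_{t-1}\|\le\sigma:=K/(\lambda T)\). Write
\(z_t=a_t\psi_t+w_t\), where \(w_t\perp\psi_t\) and \(0\le a_t\le1\). The gap
gives \(\|w_t\|\le(1-\lambda)(\|w_{t-1}\|+\sigma)\), so
\(\|w_t\|\le\sigma/\lambda\). Consequently,
\[
a_t=a_{t-1}\langle\psi_{t-1},\psi_t\rangle
+\langle w_{t-1},\psi_t-\psi_{t-1}\rangle
\ge a_{t-1}-\frac{\sigma^2}2-\frac{\sigma^2}\lambda,
\]
and \(a_T\ge1-3K^2/(2\lambda^3T)\). Since \(\psi_T\ge0\), we have
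\(\langle\sqrt{q_T},\psi_T\rangle\ge a_T-6\alpha T\). We conclude that
\[
\TV(q_T,\psi_T^2)^2\le2\{1-\langle\sqrt{q_T},\psi_T\rangle\}
\le\frac{3K^2}{\lambda^3T}+12\alpha T\le\epsilon^2.\qedhere
\]
\end{proof}

\section{Proofs for the Examples and Lower Bounds}
\label{app:ex}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Let \(U_kf\) be the logarithm of the average of \(e^f\) over coordinate \(k\).
Then \(\T_\beta f=\beta r+d^{-1}\sum_kU_kf\). The function \(U_kf\) does not
depend on \(x_k\), and
\(\|\partial_iU_kf\|_\infty\le\|\partial_if\|_\infty\). For
\(f=f^\star_\beta\), this gives
\([f]_1\le\beta[r]_1+(1-1/d)[f]_1\), which is the first claim.

Set \(F_{ij}:=\|\partial_i\partial_jf\|_\infty\) for \(i\ne j\), and
\(F_{ii}:=0\). For distinct \(i,j,k\), extend \(f\) multilinearly to
\((x_i,x_j)\in[0,1]^2\). The mixed derivative of \(U_kf\) is a convex
combination of two values of \(\partial_i\partial_jf\), plus
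\(w(1-w)(\partial_i\partial_kf)(\partial_j\partial_kf)\) for some
\(w\in[0,1]\). Integrating over the square gives
\(\|\partial_i\partial_jU_kf\|_\infty\le F_{ij}+F_{ik}F_{kj}/4\). The terms
with \(k\in\{i,j\}\) vanish, so the Bellman equation implies
\[
2F_{ij}\le d\beta\|\partial_i\partial_jr\|_\infty+\tfrac14\sum_kF_{ik}F_{kj}.
\]
Summing over \(j\) and maximizing over \(i\) gives
\(2[f]_2\le3+[f]_2^2/4\). Thus \([f]_2\le2\) or \([f]_2\ge6\). Since
\([f^\star_\beta]_2\) is continuous in \(\beta\) and vanishes at \(\beta=0\),
it is at most \(2\) along the whole path.

The chain \(M_\beta\) is the Glauber dynamics for \(\mu_\beta\). Flipping
\(x_i\) changes the update probability of coordinate \(j\) by at most
\(F_{ij}/4\). Two copies at Hamming distance one can thus be coupled to have
expected distance at most
\(1-1/d+\sum_jF_{ij}/(4d)\le1-1/(2d)\) after one step. Path coupling extends
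this contraction to all pairs. A chain that contracts a metric in expectation
by a factor \(c\) has all nontrivial eigenvalues of modulus at most \(c\)
\citep[Theorem~13.1]{levin2017}. Hence the gap is at least \(1/(2d)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Within each family, rewards are deterministic and the transition kernel is
shared by all instances.

\emph{The family for (a).}
Use asynchronous control with \(r=\mathbf 1_{\{z\}}\), where
\(z\in\{0,1\}^d\). Walking to \(z\) and staying there shows that
\(\rho_{\bar\beta}\ge4-\log2\). By symmetry and uniqueness,
\(f^\star_\beta\) depends only on the Hamming distance to \(z\). By
Theorem~\ref{thm:ex}, its range has length at most \(4d^2\). Let \(\F\) consist
of all \([0,B]\)-valued functions of the distance to some \(z\).

\emph{The family for (b).}
States are binary strings of length at most \(d\), and afterstates are the
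nonempty ones. The agent appends one bit, or keeps the string if its length is
\(d\). From \(x\), the next state is the empty string with probability
\(c:=1/(2d)\), and is \(x\) otherwise. Let \(r=\mathbf 1_{\{z\}}\), where
\(z\in\{0,1\}^d\). With probability \(c\), the next afterstate is drawn
independently of the current one, so Condition~\ref{c:gap} holds with
\(\lambda=c/2\). The policy that spells \(z\) is at \(z\) for a fraction
\((1-c)^{d-1}\ge1/2\) of the time and pays no KL cost there. Hence
\(\rho_{\bar\beta}\ge2-(\log2)/2>3/2\).

The operator \(\T_\beta\) is a \((1-c)\)-contraction in the span seminorm, so
\(f^\star_\beta\) has span at most \(\beta/c\le8d\). The operator also
preserves the functions that depend only on the length of \(x\) and on whether
\(x\) is a prefix of \(z\). Thus \(f^\star_\beta\) has this form. Let \(\F\)
consist of all \([0,B]\)-valued functions of this form, for some \(z\).

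\emph{Hardness in (a) and (b).}
Draw \(z\) uniformly, and couple an algorithm making \(n\) queries with its run
on the zero reward. The two runs differ with probability at most \(n2^{-d}\).
The policy returned by the zero-reward run spends an expected fraction at most
\(2^{-d}\) of its time at \(z\). A successful policy has \(J_N\ge1\), so it
spends at least a quarter of its time there. Success therefore requires
\((n+1)2^{-d}\ge1/6\).

\emph{The family for (c).}
Use asynchronous control with \(d=2k\), and write
\(x=(u,v)\in\{\pm1\}^k\times\{\pm1\}^k\). For \(z\in\{\pm1\}^k\), set
\(a:=\langle z,u\rangle/k\) and \(b:=k^{-1}\sum_jv_j\). Define
\[
r_{z,\sigma}:=\frac12+\frac a4+\frac\sigma{50}\Bigl(a-\frac12\Bigr)_+^2b.
\]
The family consists of the instances with \(\sigma=\pm1\); we use \(\sigma=0\)
for comparison. A flip changes \(a\) or \(b\) by \(4/d\), so \([r]_1\le2/d\)
and \([r]_2\le32/(50d)\). Theorem~\ref{thm:ex} gives \(\lambda=1/(2d)\) and
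\([f^\star_\beta]_1\le8\). By symmetry, \(f^\star_\beta\) is a function of
\((a,b)\). Let \(\F\) consist of all \([0,B]\)-valued functions \(f\) of
\((a,b)\), for some \(z\), with \([f]_1\le8\). In all three families, \(\F\)
lies in a union of at most \(2^d\) cubes of dimension \(O(d^2)\), which gives
the entropy bound.

\emph{Hardness in (c).}
Fix \(z\), and let \(\rho^\sigma\) and \(J^\sigma_N\) refer to
\(r_{z,\sigma}\) at \(\bar\beta=4\). For \(\sigma=0\), substitution shows that
\(f^\star=2\langle z,u\rangle\). In stationarity \(\E a=\tanh2\), so Jensen's
inequality gives \(\E(a-1/2)_+^2\ge1/5\). For \(\sigma=\pm1\), modify this
policy to draw each \(v_j\) independently with mean \(\sigma w\), where
\(w:=0.016\). The scaled reward increases by at least \(0.016w\), and the KL
cost increases by at most \(w^2/2\) per step. Hence
\(\rho^{\pm1}>\rho^0+10^{-4}\).

By Theorem~\ref{thm:vi}, every policy satisfies
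\(J_N^{+1}+J_N^{-1}=2J_N^0\le2\rho^0\). No policy is therefore successful for
both signs. If the queries do not depend on rewards, they are independent of a
uniformly drawn \(z\). By Hoeffding's inequality, each has \(a>1/2\) with
probability at most \(e^{-k/8}\). Suppose \(n\le e^{k/8}/10\). Then, for some
\(z\), the runs with \(\sigma=1\) and \(\sigma=-1\) can be coupled to agree
with probability at least \(9/10\). Their success probabilities sum to at most
\(11/10<4/3\).
\end{proof}

\end{document}
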